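# HOW FAR CAN MONOTONE PANEL INFORMATION BE FROM EVERY GENERATOR? FOUR REGIMES FOR LOW-DIMENSIONAL SHIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generator-aware measurement design assigns an $r\times r$ Fisher information matrix to each subset of $d$ variables, where $r$ is the dimension of a shift from a reference population. These matrices increase with the subset. We ask how much this property guarantees when the shift is low-dimensional: by what factor must an increasing table of matrices be changed before some population produces it? The answer depends sharply on $r$. If all eigenvalues lie in $[1,\kappa]$, the worst factor has order $1$, $\log^2\kappa$, $\sqrt\kappa$, and $\kappa$ for $r=1$, $r=2$, $r=3$, and $r\ge4$, respectively. As a function of the number of variables, it is $1$ for one parameter, $\Theta(d^2)$ for two, and already $2^{\Theta(d)}$ for three. The proofs reduce the question to factorization norms of partially specified low-rank matrices. The exponential lower bound uses number fields of bounded root discriminant.

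## 1 Introduction

When complete measurements are expensive, each sampled individual is observed only on a subset of variables, called a *panel*. Anonymous (2027) models the target population as a low-dimensional exponential tilt of a reference generator and allocates a budget among panels. The allocation sees the generator only through a table of Fisher information matrices, one for each panel.

Corollary 1 of that paper shows that the table is monotone: a larger panel carries at least as much information in every direction. This gives an obvious consistency check for tables assembled panel by panel, for example from separately fitted predictors. It also gives an obvious class of hypothetical tables for sensitivity analysis. Along a single chain of panels the check is complete, since independent Gaussian observations realize any increasing sequence of matrices. A population, however, must account for all chains at once.

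We therefore ask: *when the shift has only a few parameters, is every monotone table close to the table of an actual population?*

There is reason to expect a positive answer. For scalar measures of information, monotonicity is typically the only constraint. One might guess that $r$ parameters cost a factor depending only on $r$. We show that this fails at $r=2$ and fails exponentially at $r=3$.

Our contributions are:

- We determine the worst discrepancy, up to absolute constants and for every $r$, in terms of the eigenvalue range of the table. There are four regimes.
- For two parameters, we determine its joint dependence on the range and the number of variables. With unrestricted range it is $\Theta(d^2)$.
- We construct monotone tables of $3\times3$ matrices that are a factor $2^{\Omega(d)}$ away from the table of every model.

## 2 Related Work

**Scalar information in subsets.** Cover & Van Campenhout (1977) show that the Bayes errors of feature subsets can be ordered in any way consistent with inclusion. Ibinson et al. (2007) prove that monotonicity is the only inequality among the relative entropies of marginals, using secret sharing (Ito et al., 1987). These are the closest positive results. Our case $r=1$ is their Fisher analogue, and our realization lemma uses the same device.

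**Failures of joint realization.** Blackwell-ordered experiments need not come from correspondingly nested signals (Brooks et al., 2022). In operator theory, commuting contractions and commuting diagrams of contractions need not have dilations (Parrott, 1970; Davidson, 1995). These results concern whether an exact realization exists. We bound the error of the best approximate realization while the matrix size stays fixed.

**Factorization norms.** The analytic effects behind our rates have precedents in harmonic analysis. They include the logarithmic divergence for $\mathbb R^2\rtimes SL_2(\mathbb R)$ (Haagerup, 2016) and the Hölder estimates for spherical averages of Lafforgue (2008) and Lafforgue & de la Salle (2011). Work of Goh and Hatami, described and extended by Adibelli & Tomon (2026, Section 6), uses totally real number fields to build incidence matrices with large factorization norm. We have two further requirements. The relevant pairs must be inclusions among subsets of few variables, and the data must extend to a monotone table on all subsets.

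## 3 Problem Formulation

**Panel information.** Let $X=(X_1,\dots,X_d)$ have standard Borel coordinates and reference law $Q_0$. For a bounded feature map $\phi$ with values in $\mathbb R^r$, let $dQ_\beta\propto e^{\beta^\top\phi}\,dQ_0$. Fix $\beta^\star$ and take expectations under $Q_{\beta^\star}$. The score and information of a nonempty panel $S\subseteq[d]$ are
$$m_S=\mathbb E[\phi-\mathbb E\phi\mid X_S],\qquad I_S=\mathbb E[m_Sm_S^\top]$$
(Anonymous, 2027, Proposition 1). The tower property gives
$$\mathbb E[m_Tm_S^\top]=I_S\qquad(S\subseteq T).\tag{1}$$

**Tables.** A *table* is a family $A=(A_S)$ of positive-definite $r\times r$ matrices indexed by the nonempty subsets of $[d]$. It is *monotone* if $A_S\preceq A_T$ whenever $S\subseteq T$. It is *realizable* if it equals $(I_S)$ for some $Q_0$ and $\phi$. It has *range at most $\kappa$* if, after a common scalar rescaling, $\mathrm{Id}\preceq A_S\preceq\kappa\,\mathrm{Id}$ for all $S$.

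**Objective.** The *distortion* of a table is
$$D(A)=\inf\{D:\ A_S\preceq I_S\preceq DA_S\text{ for all }S,\text{ for some realizable }(I_S)\}.$$
This quantity has a direct meaning for design. Given costs $c(S)$, an allocation $p$, and a loss matrix $G\succeq0$, the table predicts the risk constant
$$\Phi_A(p;G)=\operatorname{tr}\Big[G\Big(\sum_Sp_SA_S/c(S)\Big)^{-1}\Big].$$
The inequalities $A_S\preceq I_S\preceq DA_S$ hold for all $S$ exactly when $\Phi_I\le\Phi_A\le D\Phi_I$ for all $(p,G)$. One direction holds because inversion reverses order. For the other, take single-panel allocations and rank-one losses.

Let $D_r(d,\kappa)$ be the supremum of $D(A)$ over monotone tables of range at most $\kappa$. It is at least $1$ and is nondecreasing in $r$, $d$, and $\kappa$. Indeed, we may pad a table with an identity block or an irrelevant variable. A realization of the padded table restricts back by dropping features or by replacing $\phi$ with $\mathbb E[\phi\mid X_{[d]}]$.

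Throughout, $c,C>0$ are absolute constants that may change between occurrences. Logarithms have base two, $\|\cdot\|$ is the Euclidean or operator norm, and $e(t)=\exp(2\pi\mathrm it)$.

## 4 Method: Realizing and Refuting Tables

Write $A_S=L_SL_S^\top$ with $L_S$ square. Monotonicity says that $L_T^{-1}L_S$ is a contraction whenever $S\subseteq T$. Each of its entries is therefore an inner product of two vectors in $\mathbb R^r$ that is bounded by one on nested pairs, although the vectors may be long. Distortion measures whether short vectors, in any dimension, can produce the same inner products.

### 4.1 Realization from a Factorization

For a function $f$ on the pairs $S\subseteq T$, define the factorization norm
$$\gamma(f)=\min\Big\{\max_T\|y_T\|\,\max_S\|z_S\|:\ \langle y_T,z_S\rangle=f(T,S)\text{ for all }S\subseteq T\Big\}.$$

**Proposition 1 (Realization).** *Suppose matrices $Y_T,Z_S\in\mathbb R^{N\times r}$ satisfy $Y_T^\top Z_S=L_T^{-1}L_S$ for $S\subseteq T$, with $\|Z_S\|\le1$ and $\|Y_T\|^2\le D$. Then some realizable table satisfies $A_S\preceq I_S\preceq DA_S$ for all $S$. In particular, if every entry of $L_T^{-1}L_S$ has factorization norm at most $\Gamma$, then $D(A)\le r^2\Gamma^2$.*

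### 4.2 Refutation from a Certificate

A *certificate* in dimension $r$, of integer size $s\ge1$ and radius $R\ge1$, consists of:

- index sets $\mathcal I,\mathcal J$, each of cardinality at most $2^s$;
- sets $S_i,T_j\subseteq[s]$, where a pair $(j,i)$ is called *admissible* if $S_i\subseteq T_j$;
- vectors $w_i,u_j\in\mathbb R^r$ of norm at most $R$, with $|u_j^\top w_i|\le1$ on admissible pairs;
- a nonzero real matrix $W=(W_{ji})$ supported on admissible pairs.

Its *value* is
$$v=\frac{\sum_{i,j}W_{ji}\,u_j^\top w_i}{\|W\|\sqrt{|\mathcal I||\mathcal J|}}.$$

A certificate says nothing about the subsets between $S_i$ and $T_j$, which may face many competing requirements. The next result fills them in at constant cost.

**Proposition 2 (From certificates to tables).** *If $r\le4$ and a certificate has value $v\ge0$, then*
$$D_r(76s,\,110^2R^4)\ge(v/330)^2.$$

We specify admissibility through *tests*. A test gives each $i$ one label and each $j$ a set of accepted labels. Introduce one variable for each label of each test. Let $S_i$ contain the labels of $i$, and let $T_j$ contain those accepted by $j$. Then $S_i\subseteq T_j$ exactly when all tests are passed.

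## 5 Theoretical Analysis

We first determine the dependence on the range, and then turn to the number of variables.

**Theorem 1 (Four regimes).** *Let $d\ge1$ and $\kappa\ge2$.*

1. $D_1(d,\kappa)=1$.
2. $c\min\{d,\log\kappa\}^2\le D_2(d,\kappa)\le C\min\{d,\log\kappa\}^2$.
3. *$D_3(d,\kappa)\le C\sqrt\kappa$, and $D_3(d,\kappa)\ge c\sqrt\kappa$ if $d\ge\kappa^2$.*
4. *For $r\ge4$, $D_r(d,\kappa)\le\kappa$, and $D_r(d,\kappa)\ge c\kappa$ if $d\ge\kappa^2$.*

The bound $\kappa$ is achieved by a constant table, which ignores $A$ altogether. From four parameters on, monotonicity therefore improves the worst-case approximation by at most a constant factor.

The examples for parts 3 and 4 use many variables and give only polynomial growth in $d$. The true growth is exponential.

**Theorem 2 (Exponential distortion with three parameters).** *For $r\ge3$, $d\ge1$, and $\kappa\ge2$,*
$$c\min\{2^d,\kappa\}^{c}\le D_r(d,\kappa)\le\min\{2^d,\kappa\}.$$

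Table 1 collects the results.

| | $r=1$ | $r=2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|---|
| $\sup_dD_r(d,\kappa)$ | $1$ | $\Theta(\log^2\kappa)$ | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa)$ |
| $\sup_\kappa D_r(d,\kappa)$ | $1$ | $\Theta(d^2)$ | $2^{\Theta(d)}$ | $2^{\Theta(d)}$ |

Table 1: Worst distortion of a monotone table.

The lower bounds use only equation (1). They apply to every regular parametric model whose panel scores are conditional expectations of the full score, whatever its sample space. The upper bounds are achieved by exponential tilts with bounded features.

Appendices A and B prove the upper bounds. Appendix C proves Proposition 2, and Appendices D and E construct the certificates.

## 6 Conclusion

A low-dimensional shift does not make monotonicity a reliable test of whether panel informations can coexist. The test is exact for one parameter, loses a quadratic factor in $d$ for two, and loses an exponential factor for three.

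These are worst-case statements about whole tables. The obstruction needs many nested panels, so it does not arise in a library consisting only of pairs. We have not determined the base of the exponential in Theorem 2, and our constants are not intended for numerical use.

## A Realization by Exponential Tilts

We first realize the compression of any increasing family of projections. A standard dilation argument then proves Proposition 1.

**Lemma 1 (Projections as panel information).** *Let $P_S$ be the orthogonal projections onto subspaces of $\mathbb R^N$ that increase with $S$, and let $V\in\mathbb R^{N\times r}$. Some model has $I_S=V^\top P_SV$ for all nonempty $S$.*

*Proof.* Let $Z$ be uniform on the sphere of radius $\sqrt N$, so that its covariance is $\mathrm{Id}$. The reflection $2P_S-\mathrm{Id}$ preserves its law. Hence $\mathbb E[Z\mid P_SZ]=P_SZ$.

The ball of radius $\sqrt N$ injects into the torus $(\mathbb R/4\sqrt N\mathbb Z)^N$. For each nonempty $U$, independently given $Z$, draw torus elements $(\xi_{U,k})_{k\in U}$ uniformly subject to having sum $P_UZ$. Any proper subfamily is uniform and independent of $Z$. Put $X_k=(\xi_{U,k})_{U\ni k}$.

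The panel $X_S$ determines $P_SZ$. Its conditional law given $Z$ depends only on $P_SZ$, because $P_U=P_UP_S$ for $U\subseteq S$. Thus $\mathbb E[Z\mid X_S]=P_SZ$. The bounded feature $\phi(X)=V^\top P_{[d]}Z$ has $m_S=V^\top P_SZ$, which gives the stated information. Finally, let $Q$ be the law of $X$ and set $dQ_0\propto e^{-\beta^{\star\top}\phi}\,dQ$, so that $Q_{\beta^\star}=Q$. □

*Proof of Proposition 1.* Put $V=Y_{[d]}L_{[d]}^\top$, so that $V^\top Z_S=L_S$. Let $P_T$ project onto the span of the columns of all $Z_S$ with $S\subseteq T$. Since $Z_TZ_T^\top\preceq P_T$, we have $V^\top P_TV\succeq A_T$. Also $(V-Y_TL_T^\top)^\top Z_S=0$ for $S\subseteq T$. Therefore
$$V^\top P_TV=L_TY_T^\top P_TY_TL_T^\top\preceq DA_T,$$
and Lemma 1 applies.

For the last assertion, factor entry $(k,l)$ in its own orthogonal summand, with $\|z_S^{kl}\|\le r^{-1/2}$ and $\|y_T^{kl}\|\le r^{1/2}\Gamma$. Let column $l$ of $Z_S$ be $\sum_kz_S^{kl}$, and let column $k$ of $Y_T$ be $\sum_ly_T^{kl}$. Each matrix has orthogonal columns, so $\|Z_S\|\le1$ and $\|Y_T\|\le r\Gamma$. □

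Lemma 1 also realizes every constant table, by taking $P_S=\mathrm{Id}$. It realizes $I_T=\sum_{\emptyset\ne S\subseteq T}A_S$ as well: stack the blocks $L_S^\top$ to form $V$, and let $P_T$ keep the blocks with $S\subseteq T$. These two choices prove
$$D_r(d,\kappa)\le\min\{\kappa,2^d\}.\tag{2}$$

## B Upper Bounds for at Most Three Parameters

By Proposition 1, it suffices to bound the factorization norm of each entry of $L_T^{-1}L_S$. We use the following elementary properties.

- The functional $\gamma$ is a norm, and multiplying rows or columns by scalars of modulus at most one does not increase it.
- If rows and columns are each split into $N$ classes and every block has norm at most $\Gamma$, then $\gamma\le N\Gamma$. To see this, factor the blocks in orthogonal summands.
- Complex factorizations may be used, since we can take real parts.

### B.1 One Parameter

For $0<a\le a'$, the unit vectors $a^{-1}\mathbf 1_{[0,a^2]}$ and $a'^{-1}\mathbf 1_{[0,a'^2]}$ in $L_2(\mathbb R)$ have inner product $a/a'$. Hence
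$$\gamma(a_S/a_T)\le1\quad\text{for every positive nondecreasing family }(a_S).\tag{3}$$
This proves part 1 of Theorem 1.

### B.2 Two Parameters

Normalize $\mathrm{Id}\preceq A_S\preceq\kappa\,\mathrm{Id}$ and use Cholesky factors:
$$L_S=\begin{pmatrix}a_S&0\\a_S\theta_S&b_S\end{pmatrix},\qquad L_T^{-1}L_S=\begin{pmatrix}a_S/a_T&0\\a_S(\theta_S-\theta_T)/b_T&b_S/b_T\end{pmatrix}.$$
Here $a_S,b_S\in[1,\sqrt\kappa]$. All entries of $L_T^{-1}L_S$ have modulus at most one when $S\subseteq T$, so equation (3) handles the diagonal.

Put $s=\lfloor\log a_S\rfloor$, $t=\lfloor\log(1/b_T)\rfloor$, and $k=s+t$. Up to row and column factors in $[1,2)$, the remaining entry is
$$f(T,S)=2^k(\theta_S-\theta_T),\qquad |f(T,S)|\le1.$$
Only $O(\log\kappa)$ values of $k$ can occur.

Let $\Theta=\{\theta_S\}$, a set of at most $2^d$ reals. Let $B$ be a half-open dyadic interval of length $2^{-k}$, for one of these values of $k$. Write $3B$ and $5B$ for its closed concentric dilates. If $\Theta\cap5B$ is nonempty, choose a median $\mu_B$ of this set, and for $\theta\in\Theta$ put
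$$g_B(\theta)=2^k(\theta-\mu_B)\mathbf 1\{\theta\in3B\}.$$
Otherwise put $g_B=0$. The next lemma charges each large term to growth in the number of nearby points, as in measured descent (Krauthgamer et al., 2005).

**Lemma 2 (Summability over scales).** $\Sigma:=\max_{\theta\in\Theta}\sum_B|g_B(\theta)|\le C\min\{d,\log\kappa\}$.

*Proof.* At each scale at most four terms are nonzero, and each has modulus at most four. This gives $\Sigma\le C\log\kappa$.

Fix $\theta$, and let $N_k$ count the points of $\Theta$ within distance $2^{-k}$ of it. If $\theta\in3B$, then $5B$ lies between the balls around $\theta$ of radii $2^{-k}$ and $2^{2-k}$. Suppose $|g_B(\theta)|>2^{-l}$ for an integer $l\ge0$. The ball of radius $2^{-k-l}$ then lies inside $5B$ and strictly on one side of the median. Hence $N_{k+l}\le N_{k-2}/2$.

The sequence $N_k$ is nonincreasing with values in $[1,2^d]$, so telescoping gives
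$$\sum_k\log(N_{k-2}/N_{k+l})\le(l+2)d.$$
Thus at most $4(l+2)d$ intervals have $|g_B(\theta)|>2^{-l}$. Summing over $l$ yields $\Sigma\le\sum_{l\ge0}2^{2-l}\cdot4(l+2)d\le Cd$. □

For $S\subseteq T$, let $B\ni\theta_S$ and $B'\ni\theta_T$ have length $2^{-s-t}$. These intervals are equal or adjacent, and
$$f(T,S)=g_B(\theta_S)-g_{B'}(\theta_T)+\rho_{BB'},\qquad\rho_{BB'}=2^{s+t}(\mu_B-\mu_{B'}).$$

The first term depends on $T$ only through $t$. Give $T$ the $t$-th basis vector, and give $S$ the vector of values of this term for all $t$. This shows that its factorization norm is at most $\Sigma$. The second term is symmetric.

For the third, use coordinates $(s,t,B,B')$, where $B,B'$ are adjacent intervals of length $2^{-s-t}$. Give $S$ the entry $|\rho_{BB'}|^{1/2}$ when $s$ is its own scale and $\theta_S\in B$. Give $T$ the entry $\operatorname{sgn}(\rho_{BB'})|\rho_{BB'}|^{1/2}$ when $t$ is its own scale and $\theta_T\in B'$. All other entries are zero. These vectors have the required inner products. Since $\rho_{BB'}=g_{B'}(\theta)-g_B(\theta)$ for every $\theta\in\Theta\cap(B\cup B')$, their squared norms are at most $2\Sigma$.

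Hence $\gamma(f)\le4\Sigma$, which proves the upper bound in part 2.

### B.3 Three Parameters

Rescale the table so that its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$. A fixed entry of $L_T^{-1}L_S$ has the form $u_T^\top w_S$, with nonzero vectors of norm at most $R=\kappa^{1/4}$. We show that its factorization norm is at most $CR$.

First, for row parameters $a$ and column parameters $x$ in $[-2,2]$,
$$\gamma\big(e(\omega ax)\big)\le C(1+|\omega|^{1/2}).\tag{4}$$
To see this, split $[-2,2]$ into $O(1+|\omega|^{1/2})$ intervals of length at most $|\omega|^{-1/2}$. On a block with corner $(a_0,x_0)$, the kernel equals $e(\omega(a-a_0)(x-x_0))$ up to row and column phases. Its Taylor series bounds its norm by $\exp(2\pi)$. The block property gives equation (4).

Next partition the unit sphere into boundedly many cells of diameter at most $1/10$. Fix one cell for the direction of $u$ and one for that of $w$. Any two lines through the origin lie within $45^\circ$ of two perpendicular lines. We can therefore choose orthonormal coordinates in which, throughout these cells,
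$$u=u_2(a,1,b),\qquad w=w_3(x,y,1),\qquad a,b,x,y\in[-2,2].$$

Restrict further to $2^s\le|w_3|<2^{s+1}$ and $2^t\le|u_2|<2^{t+1}$, and put $\lambda=2^{s+t}$. Up to row and column factors with modulus in $[1,2)$, the entry is $\lambda(ax+y+b)$. This has modulus at most one on nested pairs.

If $\lambda\le1$, its factorization norm is at most $C\lambda\le C\sqrt\lambda$. Otherwise, fix a Schwartz function $f$ equal to the identity on $[-1,1]$. On nested pairs,
$$\lambda(ax+y+b)=\int\widehat f(\xi)\,e(\lambda\xi b)\,e(\lambda\xi y)\,e(\lambda\xi ax)\,d\xi,$$
and equation (4) again gives the bound $C\sqrt\lambda$.

Summing $C2^{(s+t)/2}$ over $2^s,2^t\le R$ and over the pairs of cells gives $CR$. Proposition 1 now yields $D_3(d,\kappa)\le C\sqrt\kappa$.

## C From Certificates to Monotone Tables

This section proves Proposition 2. We make many copies of each index and retain a sparse random subfamily. Each intermediate subset then faces only boundedly many requirements, while the value survives in expectation.

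*Proof of Proposition 2.* Normalize $\|W\|\sqrt{|\mathcal I||\mathcal J|}=1$. Comparison with the Frobenius norm gives $\sum_{i,j}|W_{ji}|\le2^{s/2}$.

**Copies.** Put $n=25s$ and use the $76s$ variables in $[s]\sqcup([n]\times\mathbb Z_3)$. For $\sigma,\tau\in\mathbb Z_3^n$, define
$$S_{i\sigma}=S_i\cup\{(k,\sigma_k):k\in[n]\},\qquad T_{j\tau}=T_j\cup\{(k,a):k\in[n],\ a\ne\tau_k\}.$$
Then $S_{i\sigma}\subseteq T_{j\tau}$ exactly when $(j,i)$ is admissible and $\sigma_k\ne\tau_k$ for all $k$. Retain each $(i,\sigma)$ and each $(j,\tau)$ independently with probability $p=(2/3)^n$.

For a set $U$, let $n_k=|U\cap(\{k\}\times\mathbb Z_3)|$. Call $U$ *low* if $\prod_kn_k\le2^{n/2}$, and *high* otherwise. Subsets of low sets are low, every $S_{i\sigma}$ is low, and every $T_{j\tau}$ is high.

A low set contains $S_{i\sigma}$ for at most $2^{s+n/2}$ indices. Since $n_k(3-n_k)\le2$, a high set is contained in $T_{j\tau}$ for at most $2^{s+n/2}$ indices. In either case, the expected number of these indices retained is at most
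$$2^s(8/9)^{n/2}\le2^{-s}.$$
The probability of retaining at least $106$ of them is therefore at most $2^{-106s}$. Call an outcome *good* if this happens for no $U$. A bad outcome has probability at most $2^{76s-106s}=2^{-30s}$.

**The table.** On a good outcome, put $\lambda=110$ and define, with sums over retained indices,
$$A_U=\begin{cases}R^{-2}\mathrm{Id}+\sum_{S_{i\sigma}\subseteq U}w_iw_i^\top,&U\text{ low},\\[2pt]\lambda^2\big(R^{-2}\mathrm{Id}+\sum_{T_{j\tau}\supseteq U}u_ju_j^\top\big)^{-1},&U\text{ high}.\end{cases}$$
Monotonicity within each class is immediate.

Suppose $U\subseteq U'$ with $U$ low and $U'$ high. Write $A_U=PP^\top$ and $\lambda^2A_{U'}^{-1}=P'P'^\top$, where the columns are the displayed vectors and the coordinate vectors divided by $R$. Each matrix has at most $110$ columns. Every pair $(j,i)$ that occurs is admissible, so all entries of $P'^\top P$ have modulus at most one. Thus $\|P'^\top P\|\le\lambda$, which is equivalent to $A_U\preceq A_{U'}$.

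Comparison with the empty set and the full set gives $R^{-2}\mathrm{Id}\preceq A_U\preceq\lambda^2R^2\mathrm{Id}$. The range is at most $\lambda^2R^4$.

**Scores.** Fix $D>D_r(76s,\lambda^2R^4)$. For each good outcome, choose a model with $A_U\preceq I_U\preceq DA_U$ for all nonempty $U$. For retained indices, define elements of its $L_2$ space by
$$z_{i\sigma}=w_i^\top I_{S_{i\sigma}}^{-1}m_{S_{i\sigma}},\qquad y_{j\tau}=u_j^\top m_{T_{j\tau}}.$$
The definition of $A$ gives $\|z_{i\sigma}\|\le1$ and $\|y_{j\tau}\|\le\lambda\sqrt D$. By equation (1),
$$\langle y_{j\tau},z_{i\sigma}\rangle=u_j^\top w_i\quad\text{whenever }S_{i\sigma}\subseteq T_{j\tau}.\tag{5}$$

**Averaging.** Let $G_{\tau\sigma}=2^{-n}\mathbf 1\{\sigma_k\ne\tau_k\text{ for all }k\}$. This symmetric stochastic matrix is the $n$-th tensor power of a matrix with eigenvalues $1,-\frac12,-\frac12$. Its spectral absolute value is therefore
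$$|G|=\big(\tfrac12\mathrm{Id}+\tfrac16\mathbf 1\mathbf 1^\top\big)^{\otimes n}.$$
This matrix is also stochastic, and its diagonal entries equal $p$.

Let $\xi_{i\sigma}$ and $\xi'_{j\tau}$ be the retention indicators divided by $p$. Define
$$\mathcal T=3^{-n}\sum_{i,j,\sigma,\tau}W_{ji}G_{\tau\sigma}\xi'_{j\tau}\xi_{i\sigma}\,u_j^\top w_i,\qquad\mathcal N=\frac{3^{-n}}{|\mathcal I|}\sum_{i,\sigma,\sigma'}|G|_{\sigma\sigma'}\xi_{i\sigma}\xi_{i\sigma'},$$
and define $\mathcal N'$ in the same way from $\xi'$ and $\mathcal J$. Averaging over retention gives $\mathbb E\mathcal T=v$ and $\mathbb E\mathcal N,\mathbb E\mathcal N'\le2$. On every outcome, $|\mathcal T|\le p^{-2}2^{s/2}\le2^{30s}$.

On a good outcome, substitute equation (5) into $\mathcal T$ and use
$$W\otimes G=(\mathrm{Id}\otimes|G|^{1/2})(W\otimes\operatorname{sgn}G)(\mathrm{Id}\otimes|G|^{1/2}),$$
where $\operatorname{sgn}G=G|G|^{-1}$ is orthogonal. Cauchy–Schwarz, the norm bounds on $z$ and $y$, and the nonnegativity of the entries of $|G|$ give $\mathcal T\le\lambda\sqrt{D\mathcal N\mathcal N'}$. Taking expectations over good and bad outcomes,
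$$v\le2\lambda\sqrt D+1\le330\sqrt D.$$
Let $D$ decrease to $D_r(76s,\lambda^2R^4)$. □

## D Lower Bounds in Theorem 1

Both constructions use the odd function $h_q(z)=q^{-1}\operatorname{sgn}(z)\mathbf 1\{|z|\le q\}$ on the integers. Summing the sine series gives, for $0<|\xi|\le1/2$,
$$|\widehat h_q(\xi)|\le C/\Lambda,\qquad\Lambda=\max\{q|\xi|,(q|\xi|)^{-1}\}.\tag{6}$$
Also $zh_q(z)\ge0$ and $\sum_zzh_q(z)/q\ge1$.

Each matrix $W$ below is a submatrix of a matrix-valued convolution. By Plancherel's theorem, its norm is at most the supremum of the norms of the symbol.

### D.1 Two Parameters

We combine $N$ scales using $O(N)$ variables. The active scale is encoded as the element by which two sets differ, so a parity test can tell whether a given scale lies above it.

Let $L=2^{N+1}$. The indices are $i=(E,t,\theta)$ and $j=(E',t',\theta')$. Here $E,E'\subseteq[N]$ have sizes $\lfloor N/2\rfloor$ and $\lfloor N/2\rfloor+1$, while $t,t'\in[2N]$ and $\theta,\theta'\in\{0,\dots,L-1\}$. Put
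$$w_i=2^t(1,\theta),\qquad u_j=2^{-t'-1}(\theta',-1),\qquad\Delta_k=\lfloor\theta'/2^k\rfloor-\lfloor\theta/2^k\rfloor.$$
Impose the following tests:

1. For each $k\in[N]$, if $k\in E$ then $k\in E'$.
2. $t'-t\equiv\sum_{k\in E'}k-\sum_{k\in E}k\pmod{4N}$.
3. For each $k\in[N]$, if $|E\cap[k]|$ and $|E'\cap[k]|$ have different parities, then $\Delta_k\equiv0,\pm1\pmod5$.

They use $2N+4N+10N$ labels. The size is $16N$ and the radius is $2^{O(N)}$.

The first two conditions say that $E'=E\cup\{l\}$ and $t'=t+l$ for some $l\notin E$. The third is then active exactly for $k\ge l$. We have $|\Delta_N|\le1$, and $|\Delta_k|\le1$ implies $|\Delta_{k-1}|\le3$. By downward induction, the third condition forces $|\Delta_l|\le1$. On admissible pairs, therefore,
$$|u_j^\top w_i|=2^{-l-1}|\theta'-\theta|\le1.$$
Conversely, $|\theta'-\theta|\le2^l$ implies the third condition.

Set $W_{ji}=h_{2^l}(\theta'-\theta)$ if $E'=E\cup\{l\}$ and $t'=t+l$, and set $W_{ji}=0$ otherwise. For fixed $l$, the relation between $(E,t)$ and $(E',t')$ is a partial permutation. Equation (6) gives
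$$\|W\|\le\sup_\xi\sum_{l=1}^N|\widehat h_{2^l}(\xi)|\le C.$$

Each $E$ allows at least $N/2$ values of $l$. Each $l$ allows at least half the values of $t$. Each difference $\theta'-\theta$ of modulus at most $2^l$ occurs at least $L/2$ times. Hence $\sum W_{ji}u_j^\top w_i\ge N|\mathcal I|/16$.

Since $|\mathcal J|\le|\mathcal I|$, the value is at least $cN$. Proposition 2 gives $D_2(CN,2^{CN})\ge cN^2$. Taking $N=\lfloor c\min\{d,\log\kappa\}\rfloor$ proves the lower bound in part 2. If this integer is zero, the bound follows from $D_2\ge1$.

### D.2 Three and Four Parameters

Let $r\in\{3,4\}$ and $L=6q^2$. Take $i=(x,y)$ and $j=(a,b)$ in $[q]^{r-2}\times[L]$, and put $z=y-b-a\cdot x$. Declare a pair admissible if $|z|\le q$, using a single test whose label is $i$. Define
$$w_i=\sqrt q\,(x/q,\ y/q^2,\ 1),\qquad u_j=\sqrt q\,(-a/q,\ 1,\ -b/q^2),\qquad W_{ji}=h_q(z).$$
Then $u_j^\top w_i=z/q$. The size is $6q^r$ and the radius is $O(\sqrt q)$.

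Let $E_\xi=(e(\xi ax))_{a,x\in[q]}$. The large sieve (Montgomery & Vaughan, 1973) states that if frequencies $\theta_a$ are $\delta$-separated modulo one, then $(e(\theta_ax))_{a,\,x\in[q]}$ has squared norm at most $q+1/\delta$. Apply it to blocks of $\lfloor1/|\xi|\rfloor$ consecutive values of $a$. This gives
$$\|E_\xi\|^2\le(1+2q|\xi|)(q+1/|\xi|)\le Cq\Lambda.$$
The symbol of $W$ has norm $|\widehat h_q(\xi)|\,\|E_\xi\|^{r-2}$. Since $r\le4$, equation (6) yields $\|W\|\le Cq^{(r-2)/2}$.

For each $(a,x,z)$ with $|z|\le q$, at least $L/2$ pairs $(y,b)$ satisfy $y-b=a\cdot x+z$. Thus
$$\sum W_{ji}u_j^\top w_i\ge q^{2(r-2)}L/2,\qquad|\mathcal I|=|\mathcal J|=q^{r-2}L.$$
The value is at least $cq^{(r-2)/2}$, and Proposition 2 gives $D_r(Cq^r,Cq^2)\ge cq^{r-2}$.

Take $q=\lfloor c\sqrt\kappa\rfloor$, the case $q=0$ being trivial. Together with equation (2) and monotonicity in $r$, this completes the proof of Theorem 1. □

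## E Exponential Distortion with Three Parameters

The test $|z|\le q$ in Appendix D.2 is expensive. We replace it by the equation $z^2=t-t'$ with bounded $t,t'$. This also bounds $z$, as squares do in Diophantine range proofs (Lipmaa, 2003). An equation can be checked one prime at a time, and in suitable number fields each check has constant size, as in the codes of Lenstra (1986). The main work is to show that the additional data do not make the sign of $z$ easy to factor.

### E.1 Number Fields and Lattice Estimates

We use the following consequence of the Golod–Shafarevich theorem, given in the proof of Theorem 1.1 of Alon et al. (2026). The maximal pro-2 extension of $\mathbb Q$ that is unramified outside $\{3,5,7,11,13,17\}$ and completely split at $101$ and $\infty$ is infinite. Its subfields of degree $n$ have discriminant at most $255255^n$.

An infinite pro-2 group has open subgroups of every index $2^k$. So for every power of two $n$, there is a totally real field of degree $n$ and discriminant $\Delta\le C^n$ in which $101$ splits completely.

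Embed its ring of integers $\mathcal O$ in $\mathbb R^n$, with coordinatewise multiplication. The covolume is $\sqrt\Delta\ge1$. The dual lattice $\mathcal O^*$ is the inverse different, a fractional ideal of norm $1/\Delta$. Thus
$$\prod_k|a_k|\ge1\quad(0\ne a\in\mathcal O),\qquad\prod_k|\ell_k|\ge C^{-n}\quad(0\ne\ell\in\mathcal O^*).\tag{7}$$
In particular, each cube of a sufficiently fine grid, with mesh independent of $n$, contains at most one point of either lattice. Lattice sums of nonnegative product functions are therefore bounded by products of one-dimensional upper sums. We call this the *separation bound*.

For a box $B=\prod_k[-\rho_k,\rho_k]$, write $V(B)=\prod_k\rho_k$ and $\mathcal O(B)=\mathcal O\cap B$. Write $\mathcal O(P)=\mathcal O\cap[-P,P]^n$.

**Lemma 3 (Counting and bilinear sums).**

*(a) If $V(B)\ge1$, then $C^{-n}V(B)\le|\mathcal O(B)|\le C^nV(B)$.*

*(b) Suppose every $\rho_k\ge1$, and let $\theta\in\mathbb R^n$ and $P\ge1$. Then either the matrix $(e(\theta\cdot ax))_{a\in\mathcal O(P),\,x\in\mathcal O(B)}$ has squared norm at most $C^nV(B)$, or there are $0\ne\mu\in\mathcal O(2P)$ and $\ell\in\mathcal O^*$ with $|\mu_k\theta_k-\ell_k|\le1/\rho_k$ for all $k$.*

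*Proof.* (a) By averaging, some translate of $B/2$ contains at least $V(B)/\sqrt\Delta$ lattice points. Subtracting one of them gives the lower bound. For the upper bound, cut each side of $B$ into $\lceil3V(B)^{1/n}\rceil$ equal pieces. Every resulting box has volume less than one, so it contains at most one lattice point by equation (7).

(b) Fix a Schwartz function $\omega\ge\mathbf 1_{[-1,1]}$ whose Fourier transform is supported in $[-1,1]$, and put $\Omega(x)=\prod_k\omega(x_k/\rho_k)$. Suppose the second alternative fails. Poisson summation then gives $\sum_{x\in\mathcal O}\Omega(x)e(\theta\cdot(a-a')x)=0$ for distinct $a,a'\in\mathcal O(P)$. Hence, for all coefficients $c_a$,
$$\sum_{x\in\mathcal O(B)}\Big|\sum_ac_ae(\theta\cdot ax)\Big|^2\le\sum_a|c_a|^2\sum_{x\in\mathcal O}\Omega(x).$$
The last sum is at most $C^nV(B)$ by the separation bound. □

### E.2 An Exponential Sum

Let $K$ be a large integer, to be fixed at the end. The constants $C$ below depend on neither $K$ nor $n$. Put $H=K^5$, and let $B$ have half-sides $\rho_1=K^{7n}$ and $\rho_2=\dots=\rho_n=H$.

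Fix a smooth even function $\psi$ with $\mathbf 1_{[-1/2,1/2]}\le\psi\le\mathbf 1_{[-1,1]}$. Define
$$F(z)=\frac{z_1}H\prod_k\psi(z_k/H),\qquad G(\alpha,\xi)=\sum_{z\in\mathcal O}F(z)\,e(\alpha\cdot z^2+\xi\cdot z).$$
Let $E_\xi=(e(\xi\cdot ax))_{a\in\mathcal O(K),\,x\in\mathcal O(B)}$ and $N_1=|\mathcal O(K)|\,|\mathcal O(B)|$.

**Lemma 4 (Uniform cancellation).** *For all $\alpha,\xi\in\mathbb R^n$,*
$$|G(\alpha,\xi)|\,\|E_\xi\|\le C^nK^{-n/2}H^n\sqrt{N_1}.$$

*Proof.* The trivial bounds are $|G|\le(CH)^n$ and $\|E_\xi\|\le\sqrt{N_1}$. It suffices to improve one of them by a factor $C^nK^{-n/2}$.

**The linear frequency.** Apply Lemma 3(b) to $\xi$ with $P=K$. In the first alternative, $\|E_\xi\|^2\le C^nK^{-n}N_1$ and we are done. Otherwise,
$$\xi=\ell/\mu+\eta,\qquad0\ne\mu\in\mathcal O(2K),\quad\ell\in\mathcal O^*,\quad|\mu_k\eta_k|\le1/\rho_k.\tag{8}$$

**The quadratic frequency.** Apply Lemma 3(b) to $2\alpha$ with $P=K^3$ and the cube of half-side $K^7$. Suppose the first alternative holds. In the sum $G$, replace $z$ by $z+h$ and average over $h\in\mathcal O(K^3)$. Only $z\in\mathcal O(2H)\subseteq\mathcal O(K^7)$ contribute.

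Fourier inversion separates $z$ and $h$ in $F(z+h)$ at a cost of $\|\widehat F\|_1\le C^n$. The only factor that still couples them is $e(2\alpha\cdot hz)$. Consequently,
$$|G|\le C^n|\mathcal O(K^3)|^{-1/2}K^{7n/2}|\mathcal O(2H)|^{1/2}\le C^nK^{-n/2}H^n,$$
and we are done. Otherwise,
$$\alpha=\ell'/(2\nu)+\delta,\qquad0\ne\nu\in\mathcal O(2K^3),\quad\ell'\in\mathcal O^*,\quad|2\nu_k\delta_k|\le K^{-7}.\tag{9}$$

**Both frequencies nearly rational.** Assume equations (8) and (9), and put $M=2\mu\nu$. Then $G=\sum_{z\in\mathcal O}\chi(z)\widetilde F(z)$, where
$$\chi(z)=e\Big(\frac{\ell'}{2\nu}\cdot z^2+\frac\ell\mu\cdot z\Big),\qquad\widetilde F(z)=F(z)\,e(\delta\cdot z^2+\eta\cdot z).$$
The function $\chi$ is constant on cosets of $M\mathcal O$. Write $\widetilde F(z)=\prod_kf_k(z_k)$, with the factor $z_1/H$ included in $f_1$. Poisson summation on each coset gives
$$|G|\le\Delta^{-1/2}\sum_{\lambda\in\mathcal O^*}\prod_k\big|\widehat f_k(\lambda_k/M_k)\big|.\tag{10}$$

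Equations (8) and (9) imply
$$|M_k|/H\le8/K,\qquad|M_k\delta_k|H\le2/K,\qquad|M_k\eta_k|\le4/K.$$
Thus the $m$-th derivative of $f_k$ is at most $C(K|M_k|)^{-m}$ in modulus for $0\le m\le3$. Since $f_k$ is supported in $[-H,H]$, integration by parts yields
$$|\widehat f_k(\lambda_k/M_k)|\le CH(1+K|\lambda_k|)^{-3}.$$

For $\lambda\ne0$, equation (7) gives $\prod_k(1+K|\lambda_k|)^{-1}\le(C/K)^n$. The separation bound gives $\sum_\lambda\prod_k(1+|\lambda_k|)^{-2}\le C^n$. The nonzero terms of equation (10) therefore total at most $(CH/K)^n$.

For $\lambda=0$, the function $f_1$ would be odd if $\eta_1$ were zero. Hence $|\widehat f_1(0)|\le CH^2|\eta_1|$. Equation (7) gives $|\mu_1|\ge(2K)^{-n}$, so
$$H|\eta_1|\le K^5(2K)^nK^{-7n}\le(2/K)^n.$$
The zero term is also at most $(CH/K)^n$. □

### E.3 The Certificate

*Proof of Theorem 2.* The upper bound is equation (2). For the lower bound it suffices to take $r=3$. Use indices $i=(x,y,t)$ and $j=(a,b,t')$, where
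$$x\in\mathcal O(B),\qquad a\in\mathcal O(K),\qquad y,b\in\mathcal O(4KB),\qquad t,t'\in\mathcal O(2H^2).$$
Put $z=y-b-ax$ and declare a pair admissible if $z^2=t-t'$. Define
$$w_i=(x_1,y_1,1),\qquad u_j=\frac1{2H}(-a_1,1,-b_1),\qquad W_{ji}=F(z)\mathbf 1\{z^2=t-t'\}.$$
Then $u_j^\top w_i=z_1/(2H)$. On admissible pairs $z_1^2\le4H^2$, so this inner product has modulus at most one.

**Value.** Let $N_0=|\mathcal O(4KB)|\,|\mathcal O(2H^2)|$, so that $\sqrt{|\mathcal I||\mathcal J|}=N_0\sqrt{N_1}$. The matrix $W$ is a submatrix of a convolution in $(y-b,t-t')\in\mathcal O^2$ with symbol $G(\alpha,\xi)E_\xi$. By Lemma 4,
$$\|W\|\le C^nK^{-n/2}H^n\sqrt{N_1}.$$

Fix $a$, $x$, and $z\in\mathcal O(H)$. Every $b\in\mathcal O(2KB)$ and $t'\in\mathcal O(H^2)$ give allowed values $y=b+ax+z$ and $t=t'+z^2$. By Lemma 3(a), there are at least $C^{-n}N_0$ such choices. All terms $W_{ji}u_j^\top w_i$ are nonnegative, so
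$$\sum_{i,j}W_{ji}u_j^\top w_i\ge C^{-n}N_0N_1\sum_{z\in\mathcal O(H/2)}\frac{z_1^2}{2H^2}.$$

Choose a sufficiently large absolute constant $C_0$, and assume $H\ge2C_0$. By Lemma 3(a), at most half of $\mathcal O(H/2)$ has $|z_1|\le C_0^{-n}H/2$. The last sum is therefore at least $C^{-n}H^n$, and the value is at least $(\sqrt K/C)^n$. Fix $K$ so that this is at least $2^n$. From now on, $K$ is an absolute constant.

**Size and radius.** For an arbitrary pair of indices, the algebraic integer $\zeta=z^2-t+t'$ satisfies $|\zeta_k|\le(10K\rho_k)^2$. Hence
$$\prod_k|\zeta_k|\le(10K^{13})^{2n}.$$
Fix an integer $g$ with $101^g>(10K^{13})^2$. By equation (7), $\zeta=0$ exactly when $\zeta\in101^g\mathcal O$. Because $101$ splits completely, this holds exactly when $\zeta\in\mathfrak p^g$ for each of the $n$ primes $\mathfrak p$ above $101$.

Each of these conditions is a test whose label is $(x,y,t)$ modulo $\mathfrak p^g$. It has $101^{3g}$ labels, a number independent of $n$. Lemma 3(a) gives $|\mathcal I|,|\mathcal J|\le2^{O(n)}$, and the vectors have norm $2^{O(n)}$. The certificate thus has size $O(n)$ and radius $2^{O(n)}$.

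Proposition 2 now provides an absolute integer $C_1$ with
$$D_3(C_1n,2^{C_1n})\ge c\,4^n$$
for every power of two $n$. Choose the largest such $n$ with $C_1n\le\min\{d,\log\kappa\}$. If there is none, the claim follows from $D_3\ge1$. Otherwise $2C_1n>\min\{d,\log\kappa\}$, and
$$D_3(d,\kappa)\ge c\min\{2^d,\kappa\}^{1/C_1}.\qquad\square$$
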